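# On the Cost of an MMSE Disturbance Constraint in Strong Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter on a Gaussian channel is required to keep the minimum mean square error (MMSE) of its signal below $\beta/(1+\beta s_0)$ at an unintended receiver with signal-to-noise ratio (SNR) $s_0$. If the intended receiver has SNR $s<s_0$, this requirement is known to cost nothing in the limit of long inputs. This paper asks what it costs at a fixed input length, and finds the exact exponent of the cost as $s_0\to\infty$.

For scalar inputs, the largest mutual information and the largest MMSE at the intended receiver both fall short of their Gaussian values by $\exp\big(-(1+o(1))\,4\pi^2d^{-2}\mathcal E(s)\,s_0\big)$. Here $\mathcal E$ is an explicit elementary function, and $d$ is the spacing of the infinite pulse-amplitude modulation (PAM) constellation whose MMSE in unit noise equals the normalized constraint. The result holds when $\beta$ and $1-\beta$ are at least inverse polynomial in $s_0$, and $s$ is fixed or tends to infinity no faster than $s_0^{\gamma}$ for some $\gamma<1$. For fixed $s$ and fixed $\beta\in(0,1)$, the shortfall is $s_0^{-(\mathcal E(s)+o(1))s_0}$ at every fixed input length.

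The scalar converse rests on an extremal property of PAM. Among periodic inputs with a prescribed spectral gap, equally spaced points have the smallest MMSE at every noise level.

## I. Introduction

An input $\mathbf X\in\mathbb R^n$ is observed by a primary and a secondary receiver,
$$\mathbf Y=\sqrt s\,\mathbf X+\mathbf Z,\qquad \mathbf Y_0=\sqrt{s_0}\,\mathbf X+\mathbf Z_0,$$
where the noises are standard Gaussian and independent of $\mathbf X$. Write
$$I_n(\mathbf X,s)=\tfrac1nI(\mathbf X;\mathbf Y),\qquad \mathrm{mmse}(\mathbf X,s)=\tfrac1n\mathbb E\big|\mathbf X-\mathbb E[\mathbf X|\mathbf Y]\big|^2 .$$
The secondary receiver subtracts its best estimate of $\mathbf X$, so $\mathrm{mmse}(\mathbf X,s_0)$ measures the interference that remains. Dytso, Bustin, Tuninetti, Devroye, Poor and Shamai [1] studied the following two problems.

**Definition 1** (max-I and max-MMSE problems). For $\beta\in(0,1)$, call $\mathbf X$ *feasible* if
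$$\tfrac1n\mathbb E|\mathbf X|^2\le1,\qquad \mathrm{mmse}(\mathbf X,s_0)\le\frac{\beta}{1+\beta s_0}.\tag{1}$$
The suprema of $I_n(\mathbf X,s)$ and of $\mathrm{mmse}(\mathbf X,s)$ over feasible inputs are denoted by $\mathcal C_n(s,s_0,\beta)$ and $\mathrm M_n(s,s_0,\beta)$.

Without the second constraint, a standard Gaussian input solves both problems. The cost of the constraint is therefore measured by the losses
$$\Delta_n^I=\tfrac12\log(1+s)-\mathcal C_n,\qquad \Delta_n^M=\frac1{1+s}-\mathrm M_n .$$
In the strong interference regime $s<s_0$, both losses vanish as $n\to\infty$ [1], [2], because a long code can look Gaussian to one receiver and be decodable by the other. We ask how well a single symbol, or a fixed number of symbols, can play both roles.

### A. Notation

Logarithms are natural. The $\mathcal N(0,v\mathbf I)$ density is $\phi_v$, and $\phi=\phi_1$. The law of the input is $\mu$, the density of $\mathbf Y$ is $p$, and $q=\phi_{1+s}$. We write $\hat\mu(\xi)=\int e^{i\xi\cdot x}\mu(\mathrm dx)$. The losses of a particular input are
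$$\Delta^I(\mathbf X,s)=\tfrac12\log(1+s)-I_n(\mathbf X,s),\qquad \Delta^M(\mathbf X,s)=\tfrac1{1+s}-\mathrm{mmse}(\mathbf X,s).$$
Put
$$\sigma^2=\frac1{1+s_0},\qquad \theta=\frac{\beta(1+s_0)}{1+\beta s_0}\in(0,1),$$
so that the MMSE constraint reads $\sigma^{-2}\mathrm{mmse}(\mathbf X,s_0)\le\theta$.

A quantity is *negligible* if it is $O(s_0^{-k})$ for every $k$, uniformly over the stated ranges of its arguments. Positive constants $c,C$ may change from line to line and depend only on parameters that are held fixed.

## II. Past Work and Paper Contributions

We use the following known facts.

**Proposition 1.** Let $\mathbf X$ have finite power.

1. (I-MMSE and linear bound [3].) $I_n(\mathbf X,s)=\frac12\int_0^s\mathrm{mmse}(\mathbf X,t)\,\mathrm dt$. Under the power constraint, $\mathrm{mmse}(\mathbf X,t)\le1/(1+t)$.
2. (Single crossing [4], [5].) If $\mathrm{mmse}(\mathbf X,s)=b/(1+bs)$, then $\mathrm{mmse}(\mathbf X,t)\le b/(1+bt)$ for $t\ge s$.
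3. (Stam's inequality [6], applied to $\mathbf Y$.) $I_n(\mathbf X,s)\ge-\frac12\log\big(1-s\,\mathrm{mmse}(\mathbf X,s)\big)$.
4. (Derivative bound [1, Prop. 9].) For $n=1$, $|\frac{\mathrm d}{\mathrm dt}\mathrm{mmse}(X,t)|\le3/t^2$.

The converse bounds of [1] concern the phase transition just below $s_0$, and were sharpened in [7]. For $s\le\frac23s_0$, the bound in [1, Prop. 5] says only that $\Delta_n^I\ge0$. In the other direction, [1, Prop. 8] uses uniform PAM to bound $\Delta_1^I$ by a gap of order $\log\log\frac{1+\beta s_0}{\beta}$. The size of the loss for $s\ll s_0$ is thus left undetermined.

Exponentially small gaps to capacity are known under other constraints. Wu and Verdú [8] and Ma, Wu and Yang [9] bound the gap for inputs with a given number of mass points, using orthogonal expansions and moment matrices. Ling and Belfiore [10] control the gap for Gaussian-weighted lattices through the flatness factor. Girish, Shamai and Telatar [11] show that such lattices are optimal at high SNR under an entropy constraint. An MMSE constraint limits neither the number of mass points nor the entropy, so it needs a different converse.

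The idea that a nearly optimal input has a nearly Gaussian characteristic function appears in Calmon, Polyanskiy and Wu [12]. We need the exact range of frequencies on which this is true. Our proof of the extremal property of PAM uses the Favard–Akhiezer–Krein method of $L^1$ approximation, in its form for variation diminishing kernels [13]. Related extremal problems for the Gaussian kernel are solved in [14] and [15].

### A. Contributions and Paper Outline

Section III states the results, all of which are proved in this paper.

- Theorem 1 gives the exact exponent of both losses for $n=1$, in the ranges of $s$ and $\beta$ described in the abstract.
- Theorem 2 gives the exponent for every fixed $n$ when $s$ and $\beta$ are fixed.
- Theorem 3 shows that PAM minimizes the MMSE among periodic inputs with a spectral gap.

Section IV proves Theorem 3. Section V proves Theorem 1 from four propositions. The longer estimates and the proof of Theorem 2 are in the appendices.

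## III. Main Results

### A. max-I and max-MMSE problems: scalar inputs

The exponent is built from two functions. The first describes the primary receiver:
$$\mathcal E(s)=\frac\tau2\operatorname{artanh}\tau,\qquad \tau=\frac{\sqrt{1+2s}}{1+s}.\tag{2}$$
It satisfies $\mathcal E(s)\sim1/s$ as $s\to\infty$.

The second is the MMSE of the infinite PAM constellation $d\mathbb Z$ in unit noise:
$$\mathsf m(d)=\int_0^d\min_b\sum_{k\in\mathbb Z}(kd-b)^2\phi(u-kd)\,\mathrm du .$$
Carrying out the minimization gives $\mathsf m=1-\mathsf j$, where
$$\mathsf j(d)=\frac1d\int_0^d\frac{(F_d')^2}{F_d},\qquad F_d(u)=d\sum_k\phi(u-kd)=1+2\sum_{l\ge1}e^{-2\pi^2l^2/d^2}\cos\frac{2\pi lu}d.\tag{3}$$

**Proposition 2.** The function $\mathsf m$ is a continuous, strictly decreasing bijection from $(0,\infty)$ to $(0,1)$. Moreover,
$$\mathsf j(d)\sim\frac{8\pi^2}{d^2}e^{-4\pi^2/d^2}\quad(d\to0),\qquad \log\mathsf m(d)\sim-\frac{d^2}8\quad(d\to\infty).$$

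*Proof:* See Appendix A. ∎

**Theorem 1.** Fix $A>1$. Let $s_0\to\infty$ with $s_0^{-A}\le\beta\le1-s_0^{-A}$, and suppose that either

- (a) $s>0$ is fixed, or
- (b) $s\to\infty$ and $s\le s_0^{1-1/A}$.

Let $d$ be the solution of $\mathsf m(d)=\theta$. Then
$$\log\frac1{\Delta_1^I}\ \sim\ \log\frac1{\Delta_1^M}\ \sim\ \frac{4\pi^2}{d^2}\,\mathcal E(s)\,s_0 .$$

*Proof:* See Section V. ∎

By Proposition 2, the exponent takes the following forms.

| Constraint | Exponent of the loss |
|---|---|
| $\beta\in(0,1)$ fixed | $\mathcal E(s)\,s_0\log s_0$ |
| $\beta=s_0^{-\alpha}$, $0<\alpha<1$ | $(1-\alpha)\,\mathcal E(s)\,s_0\log s_0$ |
| $\beta=b/s_0$, $b>0$ fixed | $4\pi^2\,\mathcal E(s)\,s_0\big/\big(\mathsf m^{-1}(\tfrac b{1+b})\big)^2$ |
| $\beta=s_0^{-\alpha}$, $\alpha>1$ | $\dfrac{\pi^2}{2(\alpha-1)}\,\mathcal E(s)\,\dfrac{s_0}{\log s_0}$ |

In the third row, the residual interference is a fixed fraction of the noise power.

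The exponent is achieved by PAM with Gaussian weights, to which we add, in case (a), a continuous component of exponentially small mass. This component matters. Without it one obtains $1/(1+s)$ in place of $\mathcal E(s)$, and with $t=\frac12\operatorname{artanh}\tau$ we have $(1+s)\mathcal E(s)=t/\tanh t>1$.

### B. max-I and max-MMSE problems: vector inputs

**Theorem 2.** Fix $n\ge1$, $s>0$ and $\beta\in(0,1)$. As $s_0\to\infty$,
$$\log\frac1{\Delta_n^I}\ \sim\ \log\frac1{\Delta_n^M}\ \sim\ \mathcal E(s)\,s_0\log s_0 .$$

*Proof:* See Appendix E. ∎

In this regime, no fixed input length improves on the scalar exponent. The theorem also shows that the low-SNR branch $\mathrm M_n=1/(1+s)$ described in [1, Sec. II] is an approximation, and it gives the size of the error.

### C. An extremal property of PAM

**Theorem 3.** Let $d>0$, let $N\ge1$ be an integer, and put $L=Nd$. Let $f$ be a nonnegative $L$-periodic measure on $\mathbb R$, with mass $L$ per period, such that
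$$\int_{[0,L)}e^{2\pi ikx/L}f(\mathrm dx)=0\qquad\text{for }0<|k|<N.\tag{4}$$
Put $r=f*\phi$. Then for every convex $\Psi:\mathbb R\to\mathbb R$,
$$\frac1L\int_0^L r\,\Psi(r'/r)\le\frac1d\int_0^dF_d\,\Psi(F_d'/F_d).$$
In particular, $\frac1L\int_0^L(r')^2/r\le\mathsf j(d)$. Equality holds for $f=d\sum_k\delta_{kd}$.

*Proof:* See Section IV. ∎

To read this as an estimation result, let $X$ have law $f/L$ on $[0,L)$. The MMSE of $Z$ given $(X+Z)\bmod L$ equals $1-\frac1L\int_0^L(r')^2/r$. Under (4) it is therefore at least $\mathsf m(d)$, the value for $N$ equally spaced and equally likely points. Since $d$ is arbitrary, rescaling gives the same conclusion at every noise level.

## IV. Inputs with a Spectral Gap: Proof of Theorem 3

We work on the circle $\mathbb R/L\mathbb Z$. Let $\Theta_t$ be the periodization of $\phi_t$, and let $\mathcal T$ be the space of real trigonometric polynomials of degree less than $N$. We use the classical fact that convolution with $\Theta_t$ does not increase the number of cyclic sign changes of a piecewise continuous function [16].

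Write $F=F_d$ and $b_*=\max F'/F>0$. Since $F$ is even, $\min F'/F=-b_*$. Fix $b$ with $|b|<b_*$, and put $K=\Theta_1'-b\,\Theta_1$. Then
$$r'-br=K*f,\qquad \sum_{j=0}^{N-1}K(x+jd)=\frac1d(F'-bF)(x).\tag{5}$$

*Step 1: for every $T\in\mathcal T$, the function $K-T$ has at most $2N$ zeros, counted with multiplicity.* Write $T=\Theta_1*T_0$ with $T_0\in\mathcal T$, and set
$$g_t=\Theta_t'-b\,\Theta_t-\Theta_t*T_0 .$$
For $t>0$, this is the pointwise limit of $\Theta_t*(B_\eta-T_0)$ as $\eta\to0$, where
$$B_\eta=\Big(\frac1{\eta^2}-\frac b{2\eta}\Big)1_{(-\eta,0)}-\Big(\frac1{\eta^2}+\frac b{2\eta}\Big)1_{(0,\eta)} .$$
For small $\eta$, the function $B_\eta-T_0$ has at most three sign changes in $[-\eta,\eta]$ and at most $2N-2$ elsewhere. The total is even, so it is at most $2N$. Hence every $g_t$ has at most $2N$ sign changes.

The function $g_1=K-T$ is analytic and not identically zero. If it has a zero of order $k$ at $x_0$, then Taylor's formula and $\partial_tg=\frac12\partial_x^2g$ give
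$$\eta^{-k/2}g_{1-\eta}(x_0+\sqrt\eta\,z)\longrightarrow\frac{g_1^{(k)}(x_0)}{k!}\,\mathrm{He}_k(z).$$
The Hermite polynomial $\mathrm{He}_k$ has $k$ simple real zeros. So for small $\eta$, this zero produces at least $k$ sign changes of $g_{1-\eta}$ near $x_0$. The claim follows.

*Step 2: choice of $T$.* The periodic function $F'/F$ takes the value $b$ at two distinct points $\alpha_1,\alpha_2\in[0,d)$. Consider the $2N$ points $\alpha_i+jd$. Choose $T\in\mathcal T$ to interpolate $K$ at all of them except $\alpha_2$.

For every $x$, the sum $\sum_{j=0}^{N-1}T(x+jd)$ is $N$ times the mean of $T$. Taking $x=\alpha_1$ and using (5) shows that this mean is zero. Taking $x=\alpha_2$ then shows that $T(\alpha_2)=K(\alpha_2)$ as well.

By Step 1, these $2N$ points are all the zeros of $K-T$, and they are simple. The sign of $K-T$ is therefore $d$-periodic, and
$$\int_0^L|K-T|=\int_0^d\Big|\sum_{j=0}^{N-1}(K-T)(x+jd)\Big|\,\mathrm dx=\frac1d\int_0^d|F'-bF| .$$
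Since $T$ has mean zero, (4) gives $T*f=0$. Thus $r'-br=(K-T)*f$, and
$$\frac1L\int_0^L|r'-br|\le\frac1d\int_0^d|F'-bF|.\tag{6}$$

*Step 3: convex order.* Let $S$ be $r'/r$ evaluated at a random point of $[0,L)$ with density $r/L$. Define $S_*$ in the same way from $F$. Both have mean zero. By (6) and continuity,
$$\mathbb E|S-b|\le\mathbb E|S_*-b|\qquad\text{for }|b|\le b_* .$$
At $b=\pm b_*$, the right side equals $b_*=|\mathbb E[S-b]|$. This forces $|S|\le b_*$ almost surely. On $[-b_*,b_*]$, the function $\Psi(z)$ is an affine function plus a nonnegative mixture of the functions $|z-b|$ with $|b|\le b_*$. Hence $\mathbb E\Psi(S)\le\mathbb E\Psi(S_*)$. ∎

## V. When Does a Small Loss Force a Large MMSE?

We first compare the two losses.

**Proposition 3.** Under the power constraint, for $0<s<t$,
$$\tfrac1nD(p\|q)\le\Delta^I(\mathbf X,s)\le\tfrac{s(1+s)}2\Delta^M(\mathbf X,s),\qquad \Delta^M(\mathbf X,s)\le\frac{2(1+t)^2}{t-s}\Delta^I(\mathbf X,t).$$

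*Proof:* We have $nI_n=D(P_{\mathbf Y|\mathbf X}\|q\,|\,\mu)-D(p\|q)$, and the first term is at most $\frac n2\log(1+s)$. This gives the first inequality. Stam's inequality gives $\Delta^I\le\frac12\log(1+s(1+s)\Delta^M)$, which implies the second.

For the third, write $\mathrm{mmse}(\mathbf X,s)=b/(1+bs)$ with $b\in[0,1]$, so that $\Delta^M(\mathbf X,s)\le1-b$. Single crossing gives $\Delta^M(\mathbf X,t')\ge(1-b)/(1+t)^2$ for $t'\in[s,t]$. Now integrate, using Proposition 1.1. ∎

The two receivers are linked through the characteristic function of the input.

**Definition 2.** A family of inputs indexed by $s_0$ is *Gaussian up to frequency $\omega=\omega(s_0)$* if $\sup_{|\xi|\le\omega}|\hat\mu(\xi)-e^{-|\xi|^2/2}|$ is negligible.

**Proposition 4.** Assume (a) or (b), fix $\epsilon\in(0,1)$, and let $\omega=s_0^{1/2+o(1)}$. Scalar inputs satisfying
$$D(p\|q)\le\exp\big(-(1+\epsilon)\mathcal E(s)\omega^2\big)$$
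are Gaussian up to frequency $\omega$, uniformly over all such inputs. No power constraint is needed.

*Proof:* See Appendix B. ∎

In the setting of Theorem 1, define the critical frequency
$$\omega_*=\frac{2\pi}{\sigma d}.$$
The assumption on $\beta$ gives
$$\min\{\mathsf m(d),\mathsf j(d)\}\ge s_0^{-A-2}\tag{7}$$
for large $s_0$. By Proposition 2, $c/\log s_0\le d^2\le C\log s_0$. Hence $\omega_*=s_0^{1/2+o(1)}$ and $\mathcal E(s)\omega_*^2\ge s_0^{1/A-o(1)}$. In particular, factors polynomial in $s_0$ do not affect the exponent.

**Proposition 5.** In the setting of Theorem 1, fix $\epsilon\in(0,1)$. If $X$ is Gaussian up to frequency $(1+\epsilon)\omega_*$, then $\sigma^{-2}\mathrm{mmse}(X,s_0)>\theta$ for all large $s_0$.

*Proof:* See Appendix C. ∎

**Proposition 6.** In the setting of Theorem 1, fix $\epsilon\in(0,1)$. For all large $s_0$ there is a feasible $X$ with
$$\Delta^I\big(X,(1+\tfrac\epsilon2)s\big)\le C\exp\Big(-\frac{1-\epsilon}{(1+\epsilon)^2}\,\mathcal E\big((1+\epsilon)s\big)\,\omega_*^2\Big).$$

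*Proof:* See Appendix D. ∎

### A. Proof of Theorem 1

Suppose that, along a sequence $s_0\to\infty$, there are feasible inputs with
$$D(p\|q)\le\exp\big(-(1+\epsilon)^3\mathcal E(s)\omega_*^2\big).$$
By Proposition 4 they are Gaussian up to frequency $(1+\epsilon)\omega_*$. By Proposition 5 they violate (1), a contradiction. Proposition 3 therefore bounds both losses below by $\exp\big(-((1+\epsilon)^3+o(1))\mathcal E(s)\omega_*^2\big)$.

Proposition 3 also bounds both losses above by a polynomial in $s_0$ times the right side of Proposition 6. Now let $\epsilon\to0$, using continuity of $\mathcal E$ in case (a) and $\mathcal E(s)\sim1/s$ in case (b). Since $\omega_*^2\sim4\pi^2s_0/d^2$, the theorem follows. ∎

## VI. Conclusion

In the regimes studied here, the cost of an MMSE constraint is set by a single frequency. The constraint forces a scalar input to differ from a Gaussian at some frequency no larger than $(1+o(1))\omega_*$, and PAM attains this limit. The least cost of that difference at the primary receiver is $\exp(-(1+o(1))\mathcal E(s)\omega_*^2)$.

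We have determined only the leading exponent. The case of $s$ comparable to $s_0$ is not covered, nor is the case $n\ge2$ with $\beta\to0$. The latter calls for a multidimensional counterpart of Theorem 3.

## Appendix A: Proof of Proposition 2

The asymptotic formula for $\mathsf j$ follows from the Fourier series in (3). Keeping only $k=0,1$ in the definition of $\mathsf m$ gives a lower bound, and rounding to the nearest point gives an upper bound:
$$d^2\int_{d/2}^d\phi\le\mathsf m(d)\le4\,\mathbb E\big[Z^2;|Z|>d/2\big].$$
Hence $\log\mathsf m(d)\sim-d^2/8$.

For integers $N'>N$, PAM with spacing $dN/N'$ satisfies (4). Theorem 3 then gives $\mathsf j(dN/N')\le\mathsf j(d)$. By (3) and positivity of $F_d$, the function $\mathsf j$ is real analytic. It is therefore nondecreasing by continuity, and strictly increasing because it is not constant. ∎

## Appendix B: Proof of Proposition 4

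In case (b), Pinsker's inequality and $\hat p(t)=\hat\mu(\sqrt s\,t)e^{-t^2/2}$ give
$$|\hat\mu(\xi)-e^{-\xi^2/2}|\le\sqrt{2D(p\|q)}\;e^{\xi^2/2s}.$$
Since $s\mathcal E(s)\to1$, this is eventually at most $\sqrt2\,e^{-\epsilon\omega^2/4s}$ for $|\xi|\le\omega$, which is negligible. From now on, $s$ is fixed.

*Step 1: diagonalizing the channel.* Let $h_j$ be the orthonormal Hermite functions on $\mathbb R$, so that $h_j$ is a polynomial of degree $j$ times $e^{-x^2/2}$. We use the standard facts [17], [18] that $|h_j|\le1$, that $|\hat h_j|=\sqrt{2\pi}\,|h_j|$, and that
$$\sum_jz^jh_j(x)h_j(x')=\frac{1}{\sqrt{\pi(1-z^2)}}\exp\Big(-\frac{(1+z^2)(x^2+x'^2)-4zxx'}{2(1-z^2)}\Big),\quad 0<z<1,\tag{8}$$
$$\big|\langle e^{ibx}h_0(x-t),h_j\rangle\big|^2=e^{-\Lambda}\frac{\Lambda^j}{j!},\qquad\Lambda=\frac{t^2+b^2}2.\tag{9}$$

Put $\psi_j(x)=\tau^{-1/4}h_j(x/\sqrt\tau)$ and $\lambda=\sqrt{(1-\tau)/(1+\tau)}$. Then $\mathcal E(s)=\frac\tau2\log\frac1\lambda$.

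For a standard Gaussian input, two conditionally independent samples from the posterior have unit variances and correlation $s/(1+s)=\sqrt{1-\tau^2}$. Comparing their joint density with (8) gives
$$\int\frac{\phi(x)\phi(y-\sqrt sx)\,\phi(x')\phi(y-\sqrt sx')}{q(y)}\,\mathrm dy=\sum_j\lambda_j\psi_j(x)\psi_j(x'),\tag{10}$$
where $\lambda_j=\lambda^j\sqrt{(1-\lambda^2)/(4\pi\tau)}$.

*Step 2: small coefficients.* Let $G_j(y)$ be the posterior mean of $\psi_j$ under the Gaussian input. Then $|G_j|\le\tau^{-1/4}$, and (10) gives
$$\int G_j^2\,q=\lambda_j,\qquad \int G_j\,(p-q)=\lambda_ja_j,\qquad a_j:=\int\frac{\psi_j}\phi\,\mathrm d\mu-\int\psi_j\,\mathrm dx .$$
Let $H^2=\int(\sqrt p-\sqrt q)^2\le D(p\|q)$. From $p-q=(\sqrt p-\sqrt q)^2+2\sqrt q\,(\sqrt p-\sqrt q)$ we get
$$|a_j|\le\tau^{-1/4}H^2/\lambda_j+2H/\sqrt{\lambda_j}.$$

Set $m=\lfloor(1+\epsilon/2)\tau\omega^2/4\rfloor$. Then $\lambda^{2m}\ge e^{-(1+\epsilon/2)\mathcal E(s)\omega^2}$, so $|a_j|\le e^{-c\omega^2}$ for $j\le2m$. Consequently,
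$$\Big|\int\frac g\phi\,\mathrm d\mu-\int g\,\mathrm dx\Big|\le e^{-c\omega^2}\|g\|_2\qquad\text{for }g\in\operatorname{span}(\psi_0,\dots,\psi_{2m}).\tag{11}$$

*Step 3: approximating a square root.* Fix $|\xi|\le\omega$ and let $u(x)=e^{i\xi x/2}\sqrt{\phi(x)}$. Expand $u$ in the basis $\tilde\psi_j(x)=(2\tau)^{-1/4}h_j(x/\sqrt{2\tau})$. If $W\sim\mathcal N(0,2-2\tau)$, then $u(x)$ is a constant multiple of $\mathbb E[e^{i\xi x/2}\tilde\psi_0(x-W)]$.

Apply (9), here with $\Lambda=W^2/(4\tau)+\tau\xi^2/4$, together with the bound $e^{-\Lambda}\Lambda^j/j!\le e^{\eta\Lambda}(1+\eta)^{-j}$. For small fixed $\eta>0$, this yields
$$|\langle u,\tilde\psi_j\rangle|\le Ce^{\eta\tau\omega^2/8}(1+\eta)^{-j/2}.$$
Take $\eta$ small enough that also $(1+\epsilon/2)\log(1+\eta)>\eta$. The sum of these bounds over $j>m$ is then exponentially small in $\omega^2$. So the partial sum $v=\sum_{j\le m}\langle u,\tilde\psi_j\rangle\tilde\psi_j$ satisfies
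$$\|u-v\|_2+\|u-v\|_\infty\le\kappa:=e^{-c\omega^2}.$$

*Step 4: using positivity.* Both $v^2$ and $|v|^2$ lie in the span in (11) and have bounded $L^2$ norm. With $V=v/\sqrt\phi$, it follows that
$$\int V^2\,\mathrm d\mu=e^{-\xi^2/2}+O(e^{-c\omega^2}),\qquad \int|V|^2\,\mathrm d\mu=1+O(e^{-c\omega^2}).\tag{12}$$

On the interval $B=\{\phi\ge\kappa\}$ we have $|V-e^{i\xi x/2}|\le\sqrt\kappa$. Write $B=[-\varrho,\varrho]$, where $\varrho\ge c\omega$. By symmetry of the noise and Pinsker's inequality,
$$\mu(B^c)\le2\,\mathbb P\big(|Y|>\sqrt s\,\varrho\big)\le e^{-c\omega^2}.$$
The second identity in (12) now gives $\int_{B^c}|V|^2\,\mathrm d\mu\le e^{-c\omega^2}$. The first then gives $\hat\mu(\xi)=e^{-\xi^2/2}+O(e^{-c\omega^2})$. ∎

## Appendix C: Proof of Proposition 5

### Preliminaries in dimension $n$

Let $f=\mu/\phi$, $r=f*\phi_{\sigma^2}$ and $w=\phi_{1-\sigma^2}$. For a standard Gaussian input, $\mathbf U=\sigma^2\sqrt{s_0}\,\mathbf Y_0$ has density $w$, and $\mathbf X$ given $\mathbf U=u$ has density $\phi_{\sigma^2}(\cdot-u)$. For a general input, the joint law is therefore $w(u)\phi_{\sigma^2}(x-u)f(\mathrm dx)\,\mathrm du$. Hence
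$$\mathrm{mmse}(\mathbf X,s_0)=\frac1n\int w(u)\min_b\int|x-b|^2\phi_{\sigma^2}(x-u)f(\mathrm dx)\,\mathrm du.\tag{13}$$
The minimum equals $\int|x-u|^2\phi_{\sigma^2}(x-u)f(\mathrm dx)-\sigma^4|\nabla r|^2/r$.

Put $R=\sqrt{2(A+3)\log s_0}$ and $\ell=s_0^{-1/4}$. Since $1/\phi(x)\le Ce^{|u|^2+|x-u|^2}$,
$$\int_{|x-u|\ge\ell}\Big(1+\frac{|x-u|^2}{\sigma^2}\Big)\phi_{\sigma^2}(x-u)f(\mathrm dx)\quad\text{is negligible for }|u|\le R.\tag{14}$$

Now assume that $\mathbf X$ is Gaussian up to a frequency $\omega=s_0^{1/2+o(1)}$. Let $\chi$ be smooth and supported in $\{|x|\le R+2\}$, with derivatives of each order $k\ge0$ bounded by $C_k\ell^{-k}$. Then
$$\int e^{i\xi\cdot x}\chi(x)\,\big(f(\mathrm dx)-\mathrm dx\big)\quad\text{is negligible for }|\xi|\le\omega-s_0^{1/3}.\tag{15}$$
To see this, put $g=\chi/\phi$. The integral equals $(2\pi)^{-n}\int\hat g(t)(\hat\mu-\hat\phi)(\xi-t)\,\mathrm dt$. The derivatives of $g$ of order $k$ have $L^1$ norm at most $C_ks_0^{A+4}\ell^{-k}$. So $\|\hat g\|_1$ is polynomially bounded and $\int_{|t|>s_0^{1/3}}|\hat g|$ is negligible. This proves (15).

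Under the same assumption,
$$\sigma^{-2}\mathrm{mmse}(\mathbf X,s_0)\ge1-s_0^{-A-3+o(1)}-\frac{\sigma^2}n\int_{|u|\le R}w\,\frac{|\nabla r|^2}r.\tag{16}$$
Indeed, insert into (13) a smooth cutoff $\zeta(u)\in[0,1]$ that equals $1$ for $|u|\le R-1$ and vanishes for $|u|\ge R$. After division by $\sigma^2$, the first term of the minimum contributes $\int k\,\mathrm df$. Here $k$ is the convolution of $w\zeta$ with the probability density $|x|^2\phi_{\sigma^2}(x)/(n\sigma^2)$. Cut $k$ off smoothly between radii $R+1$ and $R+2$, and apply (15) at $\xi=0$. This gives $\int k\,\mathrm df\ge\int w\zeta$ up to a negligible error. Since $\int w\zeta\ge1-s_0^{-A-3+o(1)}$, (16) follows.

### The scalar bound

Take $n=1$ and $\omega=(1+\epsilon)\omega_*$. Put $d_1=d/(1+\epsilon/2)$ and $a=\sigma d_1$. Then $a=o(\ell)$, and (15) applies whenever $|\xi|\le2\pi/a$. By passing to subsequences, it suffices to treat two cases.

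*Case 1: $d$ is bounded.* We claim that for $0\le t\le R$,
$$\sigma^2\int_{-t}^t\frac{(r')^2}r\le(2t+6\ell)\,\mathsf j(d_1)+\text{negligible}.\tag{17}$$

Choose an integer $N$ such that $L=Na\in[2t+5\ell,2t+6\ell]$. Choose $\chi\in[0,1]$ as in (15), equal to $1$ on $J=[-t-\ell,t+\ell]$ and supported in $[-t-2\ell,t+2\ell]$. Let $T$ be the Fourier partial sum, of degree $N-1$ and period $L$, of the signed measure $\chi(f-\mathrm dx)$. By (15), $\|T\|_\infty$ is negligible.

On $[-L/2,L/2)$ define
$$\tilde f=\chi f+\big(1-\chi+\|T\|_\infty-T\big)\,\mathrm dx,$$
and extend it periodically. This measure is nonnegative, satisfies (4), and has mean density $1+\|T\|_\infty$. With $\tilde r=\tilde f*\phi_{\sigma^2}$, Theorem 3 rescaled by $\sigma$ gives
$$\sigma^2\int_{-L/2}^{L/2}\frac{(\tilde r')^2}{\tilde r}\le(1+\|T\|_\infty)\,L\,\mathsf j(d_1).$$

To compare $r$ with $\tilde r$, let $r_0=(1_Jf)*\phi_{\sigma^2}$, and write $r=r_0+r_1$ and $\tilde r=r_0+r_2$. Both $r_1$ and $r_2$ come from nonnegative measures. On $[-t,t]$, the quantity $(r_1')^2/r_1$ is negligible by (14) and Cauchy–Schwarz. So are $r_2$ and $r_2'$, because their measure has density at most $2\|T\|_\infty$ on $J$ and mass at most $2L$ in each period.

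Put $b=r_0'/r_0$, so that $|b|\le(2R+1)/\sigma^2$ on $[-t,t]$. Then
$$\frac{(r')^2}r\le\frac{(r_0')^2}{r_0}+\frac{(r_1')^2}{r_1},\qquad \frac{(\tilde r')^2}{\tilde r}\ge2b\tilde r'-b^2\tilde r=\frac{(r_0')^2}{r_0}+2br_2'-b^2r_2,$$
with $0/0$ read as $0$. This proves (17).

The function $w1_{[-R,R]}$ is a nonnegative mixture of the indicators $1_{[-t,t]}$, with total weight $w(0)\le1$. Integrating (17) against this mixture and using (16), we get
$$\sigma^{-2}\mathrm{mmse}(X,s_0)\ge1-(1+6\ell)\,\mathsf j(d_1)-s_0^{-A-3+o(1)}.$$
Since $d$ is bounded, Proposition 2 gives $\mathsf j(d_1)\le(1-c)\,\mathsf j(d)$. By (7), the right side eventually exceeds $1-\mathsf j(d)=\theta$.

*Case 2: $d\to\infty$.* Put $\eta=\epsilon/16$ and
$$\varphi(x)=\int_{-\pi}^{\pi}\cos(t/2)\,e^{itx}\,\mathrm dt=\frac{\cos\pi x}{1/4-x^2},\qquad k(x)=\Big(\frac{(1+\eta)^2}4-x^2\Big)\varphi(x)^2 .$$
The function $k$ is bounded and integrable, has spectrum in $[-2\pi,2\pi]$, and is nonpositive for $|x|\ge(1+\eta)/2$. Plancherel's theorem gives $\int x^2\varphi^2=\frac14\int\varphi^2$, so $\int k>0$.

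Take $\chi\in[0,1]$ as in (15), equal to $1$ on $[-2,2]$. For $|x_0|\le1$, (15) gives
$$\int k\Big(\frac{x-x_0}a\Big)\chi(x)f(\mathrm dx)\ge a\int k-\text{negligible}.$$
Hence every subinterval of $[-1,1]$ of length $(1+\eta)a$ has $f$-mass at least $ca$.

Take $\lfloor1/(2a)\rfloor$ disjoint windows of length $4a$ in $[-1,1]$. The initial segment of length $(1+\eta)a$ in each window contains an interval $J$ of length $\eta a$ with $f(J)\ge ca$. Let $J'$ be the interval of length $(1+\eta)a$ that starts $\eta a$ to the right of $J$. It lies in the same window, and $f(J')\ge ca$.

Every real $b$ is at distance at least $\eta a/2$ from $J$ or from $J'$. Also, the window contains an interval of length $\eta a$ whose points $u$ are within $(1+4\eta)a/2$ of all of $J\cup J'$. Restricting (13) to these points and summing over the windows gives
$$\sigma^{-2}\mathrm{mmse}(X,s_0)\ge c\,d_1^3\exp\big(-(1+4\eta)^2d_1^2/8\big).$$
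The ratio $(1+4\eta)d_1/d$ is a constant less than $1$. By Proposition 2, the right side eventually exceeds $\mathsf m(d)=\theta$. ∎

## Appendix D: Proof of Proposition 6

Put
$$s'=(1+\epsilon)s,\qquad d_1=(1+\epsilon)d,\qquad a=\sigma d_1,\qquad \omega=\frac{2\pi}a=\frac{\omega_*}{1+\epsilon}.$$
In this appendix, $p,q,\tau,\lambda,\psi_j$ refer to the SNR $s'$. Let $f_0=a\sum_k\delta_{ka}$. For a bounded function $T$ chosen below, set
$$\kappa=\|T\|_\infty,\qquad f=\frac{f_0+(\kappa-T)\,\mathrm dx}{1+\kappa},\qquad \mu=\phi f .$$
This is a nonnegative measure, which we normalize in Step 2.

*Step 1: the primary output.* We choose $T$ so that $\kappa$ is negligible and
$$\Gamma:=\int\frac{(p-q)^2}q\le C\exp\big(-(1-\epsilon)\mathcal E(s')\omega^2\big).\tag{18}$$

In case (b), take $T=0$. Then $p(y)/q(y)$ is the value of $f_0*\phi_{1/(1+s')}$ at $\sqrt{s'}\,y/(1+s')$. By Poisson summation, this is $1+O(e^{-\omega^2/(2+2s')})$. Since $(1+s')\mathcal E(s')\to1$, (18) follows.

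In case (a), put $N=\lfloor(1-\epsilon)\tau\omega^2/2\rfloor$ and
$$b_j=\int\psi_j\,(f_0-\mathrm dx)=\sum_{l\ne0}\hat\psi_j(l\omega),\qquad T=\sum_{j\le N}b_j\psi_j .$$
Fix $\eta>0$ with $(1-\epsilon)\eta<\tanh\eta$ and $\lambda e^{2\eta}<1$. Taking $x=x'$ and $z=e^{-2\eta}$ in (8) gives
$$|h_j(x)|\le C\exp\big(\eta j-\tfrac12x^2\tanh\eta\big).\tag{19}$$
Since $|\hat\psi_j(\xi)|=\sqrt{2\pi}\,\tau^{1/4}|h_j(\sqrt\tau\,\xi)|$, it follows that for all $j$,
$$|b_j|\le C\exp\big(\eta j-\tfrac12\tau\omega^2\tanh\eta\big)\le e^{-c\omega^2}e^{\eta(j-N)}.$$
In particular, $\kappa$ is negligible.

The measure $f-\mathrm dx$ has coefficient $0$ against $\psi_j$ for $j\le N$, and coefficient $b_j/(1+\kappa)$ for $j>N$. Integrate (10) against this measure in both variables; (19) justifies doing so term by term. We obtain
$$\Gamma\le\sum_{j>N}\lambda_jb_j^2\le C\lambda^N,$$
which gives (18).

*Step 2: normalization.* Cauchy–Schwarz, applied to $\int(p-q)$ and $\int y^2(p-q)$, shows that the mass and the second moment of $\mu$ are both $1+O(\sqrt\Gamma)$. Let $X'$ have law $\mu/\mu(\mathbb R)$, and put $P=\mathbb E[X'^2]$ and $X=X'/\sqrt P$. Then $X$ has unit power, and $P-1$ is negligible.

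The output of $X$ at SNR $Ps'$ has density $\bar p=p/\mu(\mathbb R)$. Bounding relative entropy by chi-square divergence, we get
$$\Delta^I(X,Ps')=D(\bar p\,\|\,\phi_{1+Ps'})\le D(\bar p\,\|\,q)\le\Gamma/\mu(\mathbb R)^2 .$$
The function $\Delta^I(X,\cdot)$ is nondecreasing by Proposition 1.1, and eventually $Ps'\ge(1+\epsilon/2)s$. This gives the stated bound.

*Step 3: feasibility.* In (13) for $X'$, use the value $b=b(u)$ that is optimal for $f_0$. The function $b$ is nondecreasing and fixes $a\mathbb Z$, so $|b(u)-u|\le a$. The continuous part of $f$ has density at most $2\kappa$, so its contribution is negligible.

For $f_0$, the inner integral is a nonnegative $a$-periodic function with mean $\sigma^2\mathsf m(d_1)$. Also, $a\sum_kw(u+ka)=1+O(e^{-\omega^2/4})$ by Poisson summation. Thus
$$\sigma^{-2}\mathrm{mmse}(X',s_0)\le\mathsf m(d_1)+\text{negligible}.$$
Since $\mathrm{mmse}(X,s_0)=P^{-1}\mathrm{mmse}(X',s_0/P)$, Proposition 1.4 gives the same bound for $X$.

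Finally, Proposition 2 implies $\mathsf m(d)-\mathsf m(d_1)\ge c\min\{\mathsf m(d),\mathsf j(d)\}$ for all $d>0$. By (7), this margin eventually exceeds the negligible error. Hence $X$ is feasible. ∎

## Appendix E: Proof of Theorem 2

Here $1-\theta=(1-\beta)/(1+\beta s_0)$ is of order $1/s_0$. Independent copies of a scalar input show that $\Delta_n^I\le\Delta_1^I$ and $\Delta_n^M\le\Delta_1^M$. So Theorem 1 gives the upper bounds on the losses.

For the converse, fix $\epsilon\in(0,1)$ and let $\omega^2=(1+\epsilon)^3s_0\log s_0$. By Proposition 3, it suffices to rule out feasible inputs with
$$D(p\|q)\le\exp\big(-(1+\epsilon)\mathcal E(s)\omega^2\big)$$
for large $s_0$. Data processing and Proposition 4, applied to all one-dimensional projections, show that such inputs are Gaussian up to frequency $\omega$.

Use (14)–(16) with $A=2$. Put $\omega_1=\omega-s_0^{1/3}$ and $\nu=\chi(f-\mathrm dx)$, where $\chi\in[0,1]$ is as in (15) and equals $1$ for $|x|\le R+1$. Then $\hat\nu$ is negligible on $\{|\xi|\le\omega_1\}$. For $|u|\le R$, the functions $r-1$ and $\nu*\phi_{\sigma^2}$ differ negligibly, and so do their gradients.

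Choose a nonnegative Schwartz function $k$ that has spectrum in the unit ball and satisfies $k\ge1$ on the unit ball. Integrating $k(\omega_1(x-x_0))$ against $\nu$, and using $\chi f\ge0$, gives
$$|\nu|\big(\{x:|x-x_0|\le1/\omega_1\}\big)\le C\omega_1^{-n}\qquad\text{for every }x_0.\tag{20}$$

Let $\zeta$ be a fixed smooth function that vanishes for $|\xi|\le1/(1+\epsilon)$ and equals $1$ for $|\xi|\ge1$. Decompose
$$\phi_{\sigma^2}(x)=k_1(x)+\omega_1^nk_2(\omega_1x),\qquad \hat k_2(\xi)=\zeta(\xi)\,e^{-\sigma^2\omega_1^2|\xi|^2/2}.$$
The spectrum of $k_1$ lies in $\{|\xi|\le\omega_1\}$, so $\nu*k_1$ and its gradient are negligible.

Since $\sigma^2\omega_1^2\sim(1+\epsilon)^3\log s_0$, each Schwartz seminorm of $\hat k_2$, and hence of $k_2$, is at most $s_0^{-(1+\epsilon)/2+o(1)}$. Summing over balls with (20) gives
$$|r-1|+\sigma|\nabla r|\le s_0^{-(1+\epsilon)/2+o(1)}\qquad\text{for }|u|\le R.$$
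By (16), $\sigma^{-2}\mathrm{mmse}(\mathbf X,s_0)\ge1-s_0^{-1-\epsilon+o(1)}$. This eventually exceeds $\theta$, contradicting feasibility. Letting $\epsilon\to0$ completes the proof. ∎
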